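\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{df}{Definition}
\newenvironment{prf}{\par\noindent{\bf Proof: }}{\hfill$\square$\par\medskip}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\ga}{\gamma}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\B}{{\cal B}}
\newcommand{\step}[1]{\par\medskip\noindent{\bf\em #1}}

\begin{document}

\begin{frontmatter}

\title{Designing Braess' Paradox out of a Traffic Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In Braess' four-node network with linear travel times, one inequality
between the delay parameters rules out the paradox for all free flow
travel times and all total flows. We call delay parameters with this
property Braess-proof and ask which networks have them. For directed
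networks with one origin and one destination, we prove that the
Braess-proof parameters form a set of positive measure if and only if
no two routes visit two nodes in opposite orders. In particular, every
acyclic network can be made immune to the paradox by the choice of its
delay parameters alone, without closing a link or charging a toll. By
contrast, immunity for all choices of parameters is known to require
the routes to form a series-parallel network.

Our parameters are given by an explicit formula, which also covers
non-linear travel times whose slopes vary by at most a prescribed
factor. The condition on routes can be tested in polynomial time. For
$n$-node networks satisfying it, a ratio of $2^{O(n^2)}$ between the
largest and the smallest delay parameter always suffices, and a ratio
of $2^{\Omega(n^2)}$ is sometimes necessary. Even if the condition
fails, widely separated capacities make the paradox arbitrarily weak
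for BPR travel times with a common exponent.
\end{abstract}

\end{frontmatter}

\section{Introduction}

The users of a road network take part in a non-cooperative game. Each
of them chooses a route in order to arrive as early as possible, and
the time spent on a link grows with the number of users who choose it.
The standard prediction for this game is the equilibrium of Wardrop
\cite{War} and Beckmann, McGuire and Winsten \cite{Bec}, in which only
the quickest routes carry traffic.

Braess \cite{Bra} discovered that a new link can increase everybody's
travel time at equilibrium. This phenomenon is common in large random
networks \cite{Val}, and it is NP-hard to decide whether closing some
set of links would help \cite{Rou}. Moreover, a link that is harmful at
one level of demand may be useful at another \cite{Pas}. A planner
would therefore prefer to build a network in which the paradox cannot
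arise at all.

One way of doing so is to restrict the topology. Milchtaich \cite{Mil}
proved that an undirected network with one origin and one destination
is free of the paradox for all travel time functions precisely when it
is series-parallel. Directed networks were treated in \cite{CDH,Cen},
and a related question for general congestion games in \cite{CWY}.
Since a single street between two parallel roads already destroys the
series-parallel structure, few road networks qualify. Other known
safeguards restrict the model or the kind of change. For instance, the
paradox is absent if all travel times are proportional to the same
power of the flow \cite{Cal}, so that free flow travel times vanish. In
a queueing model, Korilis, Lazar and Orda \cite{Kor} avoid it by
scaling up all capacities uniformly or by upgrading a direct link.

The four-node network, analysed in \cite{Fra,Pas,ZA}, suggests another
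approach. Zverovich and Avineri \cite{ZA} allowed arbitrary linear
travel times $\al_i+\be_if$ on its five links. Their conditions for the
paradox involve four `Braess numbers', the first of which is
$\B_1=\be_1\be_5-\be_2\be_4$. These numbers depend only on the delay
parameters $\be_i$, which reflect the capacities of the roads. In fact
the paradox requires $\B_1>0$ \cite[Theorem 2.6]{Zve}, and Moreira and
Zverovich \cite{Mor} recently studied how a hierarchy of road classes
affects its likelihood in this network. It was also noted in \cite{ZA}
that fixed traffic from outside changes the $\al_i$ but not the
$\be_i$. Thus, a planner who arranges $\B_1\le0$ is protected against
any demand and any external traffic, although the network is not
series-parallel. The extension of their analysis to complex topologies
and to non-linear functions was left open in \cite{ZA}.

In this paper, we determine which directed networks with one origin and
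one destination can be protected in this way, apart from designs that
rely on an exact equation between the parameters. Large networks
contain exponentially many overlapping copies of Braess' network, and
one might expect their requirements to conflict. It turns out that in
an acyclic network they can all be met at once. Section 2 introduces
Braess-proof parameters and Braess numbers for arbitrary networks, and
Section 3 relates equilibria to electrical currents. The underlying
sensitivity analysis goes back to \cite{Ste,Daf}, and the electrical
analogy is well known \cite{Coh,Cal}. In particular, Lu and Miller
\cite{Lu} use the sign of a voltage to identify the chords that can
cause the paradox in a uniform grid. In those works the delay
parameters are given, whereas our problem is to choose them.

Section 4 states the characterisation, an explicit design, a matching
lower bound on the range of the parameters, a polynomial recognition
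algorithm and an approximate design for arbitrary topologies. The
algorithm relies on a recent theorem of Chen, Wein and Zhang
\cite{CWZ}. Section 5 gives consequences for one-way networks, two-way
networks and BPR functions \cite{Bur}, followed by a numerical example.
The theorems are proved in Section \ref{Proof}.

\section{Braess-Proof Networks and Notation}

A {\em network} $N$ is a directed graph with $n$ nodes, an origin $a$
and a destination $d\ne a$. It has no loops or parallel links, but two
opposite links are allowed. All paths are directed and simple, and
$P[u,v]$ is the part of a path $P$ from $u$ to $v$. A {\em route} is a
path from $a$ to $d$. We assume that at least one route exists.

Each link $e$ has a {\em travel time function}
$t_e:[0,\infty)\to[0,\infty)$, which is continuous and strictly
increasing. A {\em flow} distributes a total amount $Q>0$ among the
routes, and $f_e\le Q$ denotes the resulting flow on the link $e$. The
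links with $f_e>0$ form the {\em support} of the flow. A flow is an
{\em equilibrium} if all used routes take the same time and no route
takes less. This time is denoted by $T(N)$.

{\em Braess' paradox occurs} if $T(N-e)<T(N)$ for some link $e$. We
also consider more general changes. A {\em deterioration} of $N$
deletes any set of links, leaving at least one route, and gives the
remaining links arbitrary travel time functions $t'_e\ge t_e$.

In the linear case,
$$
t_e(f)=\al_e+\be_ef,
$$
where $\al_e\ge0$ is the free flow travel time and $\be_e>0$ is the
delay parameter. For a path $P$, we write $\be(P)=\sum_{e\in P}\be_e$.

\begin{df}
A vector $\be=(\be_e)$ of positive delay parameters is {\em
Braess-proof} if Braess' paradox does not occur for any free flow
travel times $\al_e\ge0$ and any total flow $Q>0$.
\end{df}

A fixed external flow $\tilde f_e$ adds $\be_e\tilde f_e$ to $\al_e$,
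so this definition covers arbitrary external traffic. The {\em spread}
of $\be$ is $\max_e\be_e/\min_e\be_e$. For $K\ge1$, we say that the
functions $t_e$ are {\em $K$-close to $\be$} if
\begin{equation}\label{close}
\be_e\le\frac{t_e(f')-t_e(f)}{f'-f}\le K\be_e
\qquad\mbox{for all links $e$ and all } 0\le f<f'\le Q.
\end{equation}

An {\em acyclic subnetwork} $H$ is a non-empty union of routes that
contains no directed cycle. Equivalently, it is an acyclic subgraph
containing $a$ and $d$ in which every node except $a$ has an incoming
link and every node except $d$ has an outgoing link. Every path in $H$
extends to a route in $H$. A {\em bridge} of $H$ is a path $\Pi$ in $N$
between two distinct nodes of $H$ such that no link or interior node of
$\Pi$ belongs to $H$, and $H\cup\Pi$ is acyclic. Then $H\cup\Pi$ is
again an acyclic subnetwork.

Suppose that the links of $H$ have resistances $\rho_e>0$, and send one
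unit of electrical current from $a$ to $d$, ignoring the directions of
the links. The {\em current} $I$ and the {\em potential} $\ph_H$ are
uniquely determined by conservation of current, by $\ph_H(a)=0$ and by
$$
\rho_eI_e=\ph_H(v)-\ph_H(u)\qquad\mbox{for } e=(u,v)\in H.
$$
Thus, $I_e<0$ means that the current runs against the direction of $e$.
By the maximum principle, $0\le\ph_H\le\ph_H(d)$ (see \cite{Doy}). For
a bridge from $b$ to $c$, we take $\rho=\be$ and define the {\em Braess
number}
$$
\B(H;b,c)=\ph_H(b)-\ph_H(c).
$$
In the four-node network, let $\be_1,\dots,\be_5$ belong to the links
$(a,b)$, $(b,d)$, $(b,c)$, $(a,c)$, $(c,d)$, and let $H$ consist of
the four outer links. Then $\B(H;b,c)=\B_1/(\be_1+\be_2+\be_4+\be_5)$.

The following configuration will be the only obstruction to our design
(see Figure 1).

\begin{df}
Let $A$ and $B$ be routes that coincide up to a node $x$, are disjoint
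between $x$ and a later node $y$, and coincide from $y$ onwards. Let
$u_1,u_2$ be nodes of $A$ and $v_1,v_2$ be nodes of $B$, all strictly
between $x$ and $y$, such that $u_1$ is not after $u_2$ and $v_1$ is
not after $v_2$. A {\em roundabout} consists of $A\cup B$, a bridge of
$A\cup B$ from $u_2$ to $v_1$, and a bridge of $A\cup B$ from $v_2$ to
$u_1$. The two bridges may intersect each other.
\end{df}

If $u_1=u_2$ and $v_1=v_2$, then a roundabout is essentially the
generalised network of \cite{ZA} with a two-way middle road.

\begin{center}
\unitlength=1mm
\begin{picture}(110,38)
\put(5,20){\circle*{2}}\put(25,20){\circle*{2}}
\put(45,30){\circle*{2}}\put(65,30){\circle*{2}}
\put(45,10){\circle*{2}}\put(65,10){\circle*{2}}
\put(85,20){\circle*{2}}\put(105,20){\circle*{2}}
\put(5,20){\vector(1,0){19}}\put(85,20){\vector(1,0){19}}
\put(25,20){\vector(2,1){19}}\put(25,20){\vector(2,-1){19}}
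\put(45,30){\vector(1,0){19}}\put(45,10){\vector(1,0){19}}
\put(65,30){\vector(2,-1){19}}\put(65,10){\vector(2,1){19}}
\put(65,30){\vector(-1,-1){19}}\put(65,10){\vector(-1,1){19}}
\put(4,23){$a$}\put(23,23){$x$}\put(85,23){$y$}\put(104,23){$d$}
\put(43,33){$u_1$}\put(63,33){$u_2$}
\put(43,5){$v_1$}\put(63,5){$v_2$}
\end{picture}

{\bf Figure 1.} A roundabout. Each arrow represents a path.
\end{center}

\section{Equilibria and Currents in Acyclic Subnetworks}

Equilibria are exactly the flows that minimise
$\sum_e\int_0^{f_e}t_e(s)\,ds$ \cite{Bec}. This function is strictly
convex in the link flows, which range over a compact convex set. Hence
the equilibrium link flows are unique. They, and therefore $T(N)$,
depend continuously on any constants added to the functions $t_e$.

Let $\pi(v)$ be the shortest time from $a$ to $v$ at equilibrium. For
every link $e=(u,v)$ lying on a route,
\begin{equation}\label{tight}
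t_e(f_e)\ge\pi(v)-\pi(u),\qquad\mbox{with equality if } f_e>0,
\end{equation}
because used routes are shortest paths. A used link has a positive
travel time, so $\pi$ strictly increases along it. Consequently, the
support of an equilibrium is an acyclic subnetwork, and all routes in
the support take time $T(N)$.

The first lemma is a finite-difference form of the classical
sensitivity formula (cf.\ \cite{Ste,Daf}).

\begin{lem}\label{L1}
Let $f$ and $f'$ be flows of total $Q$ whose supports lie in an acyclic
subnetwork $H$, and let $\tau_e$ be real numbers. Suppose that all
routes of $H$ take time $T$ under the link times $t_e(f_e)$, and time
$T'$ under the link times $t_e(f'_e)+\tau_e$. Choose $\rho_e>0$ with
$t_e(f'_e)-t_e(f_e)=\rho_e(f'_e-f_e)$, and let $I$ be the current in
$H$ for these resistances. Then
$$
T'-T=\sum_{e\in H}I_e\tau_e.
$$
\end{lem}

\begin{prf}
Put $\delta_e=\rho_e(f'_e-f_e)+\tau_e$. The sum of $\delta_e$ along any
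route of $H$ is $T'-T$. Hence its sum $\Delta(v)$ along a path in $H$
from $a$ to $v$ does not depend on the path, and
$\delta_e=\Delta(v)-\Delta(u)$ for $e=(u,v)$. By conservation of
current, $\sum_eI_e\delta_e=\Delta(d)=T'-T$. On the other hand,
$$
\sum_{e\in H}I_e\rho_e(f'_e-f_e)
=\sum_{e=(u,v)\in H}(\ph_H(v)-\ph_H(u))(f'_e-f_e)=0,
$$
because $f'-f$ is conserved at every node. Subtracting gives the
result.
\end{prf}

The next lemma shows that negative currents are detected by bridges.

\begin{lem}\label{L2}
Fix positive resistances on the links of $N$.
\begin{itemize}
\item[(a)] If $\Pi$ is a bridge of $H$ from $b$ to $c$, then the
current along $\Pi$ in $H\cup\Pi$ has the same sign as
$\ph_H(c)-\ph_H(b)$.
\item[(b)] If the current in an acyclic subnetwork $S$ is negative on
some link, then $S=H\cup\Pi$, where $H$ is an acyclic subnetwork and
$\Pi$ is a bridge of $H$ on which this current is negative.
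\end{itemize}
\end{lem}

\begin{prf}
(a) Let $j$ be the current along $\Pi$, let $\rho(\Pi)$ be the total
resistance of $\Pi$, and let $R>0$ be the effective resistance of $H$
between $b$ and $c$. By superposition, the potential in $H\cup\Pi$
rises from $b$ to $c$ by $\ph_H(c)-\ph_H(b)-jR$. This rise also equals
$j\rho(\Pi)$, so $j=(\ph_H(c)-\ph_H(b))/(R+\rho(\Pi))$.

(b) Take a maximal path $Z$ consisting of links with negative current.
By the maximum principle, links at $a$ and $d$ have non-negative
current, so $Z$ avoids these nodes. No link entering the first node of
$Z$ has negative current. By conservation, this node has a second
outgoing link in $S$. Similarly, the last node of $Z$ has a second
incoming link.

Let $c$ be the first node of $Z$, other than its initial node, with at
least two incoming links in $S$. Let $b$ be the last node of $Z$ before
$c$ with at least two outgoing links, and put $\Pi=Z[b,c]$. Each
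interior node of $\Pi$ has exactly one incoming and one outgoing link.
After the links and interior nodes of $\Pi$ are deleted, $b$ still has
an outgoing link and $c$ an incoming link. Hence what remains is an
acyclic subnetwork $H$, and $\Pi$ is a bridge of $H$.
\end{prf}

We can now show that non-negative currents exclude the paradox, however
often the support changes as the network deteriorates.

\begin{lem}\label{L3}
Suppose that the current is non-negative in every acyclic subnetwork
for all resistances $\rho_e\in[\be_e,K\be_e]$. If the functions $t_e$
are $K$-close to $\be$, then no deterioration lowers $T(N)$.
\end{lem}

\begin{prf}
Let $f'$ be an equilibrium after a deterioration, and let $T'$ be its
travel time. Put $\tau_e=T'$ on the deleted links and
$\tau_e=t'_e(f'_e)-t_e(f'_e)\ge0$ on the others. For $0\le\theta\le1$,
let $T_\theta$ be the equilibrium time in $N$ with the functions
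$t_e+\theta\tau_e$. Then $T_0=T(N)$. Also $T_1=T'$, since $f'$ is an
equilibrium for $\theta=1$.

If the equilibria for $\theta<\theta'$ have the same support $H$, then
Lemma \ref{L1} applies with resistances in $[\be_e,K\be_e]$, and
$$
T_{\theta'}-T_\theta=(\theta'-\theta)\sum_{e\in H}I_e\tau_e\ge0.
$$
Let $X_H$ be the closure of the set of those $\theta$ for which the
support is $H$. By continuity, $T_\theta$ is non-decreasing on $X_H$.
These finitely many closed sets cover $[0,1]$.

Start with $\theta_0=0$. If $\theta_i<1$, then some $X_H$ contains
points greater than $\theta_i$ and arbitrarily close to it, and so it
contains $\theta_i$. Put $\theta_{i+1}=\max X_H$. Then
$\theta_{i+1}>\theta_i$ and $T_{\theta_{i+1}}\ge T_{\theta_i}$. No set
$X_H$ can be chosen twice, so the sequence reaches $1$. Therefore
$T_1\ge T_0$.
\end{prf}

Conversely, a negative current on a bridge produces the paradox. We
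prove this for all exponents $p\ge1$, as the non-linear case is needed
in Section 5.

\begin{lem}\label{L4}
Let $g_e(s)=\ga_es^p$, where $\ga_e>0$ and $p\ge1$. Let $f$ be a flow
of total $Q$ whose support is an acyclic subnetwork $H$, and let $\Pi$
be a bridge of $H$ from $b$ to $c$. Suppose that $\ph_H(b)>\ph_H(c)$
for the resistances $g'_e(f_e)$. Then there are $\al_e>0$ such that
Braess' paradox occurs in $N$ with the functions $t_e=\al_e+g_e$ and
the total flow $Q$.
\end{lem}

\begin{prf}
Since $S=H\cup\Pi$ is acyclic, a large multiple of a topological
numbering gives numbers $\pi(v)$ with $\pi(a)=0$ and
$$
\al_e:=\pi(v)-\pi(u)-g_e(f_e)\ge1\qquad\mbox{for all } e=(u,v)\in S.
$$
Give each link outside $S$ a free flow travel time greater than
$\sum_{e\in S}t_e(Q)$, so that none of the equilibria below uses it.
Under $f$, all routes of $S$ take time $\pi(d)$.

Fix a link $h$ of $\Pi$ and reduce $\al_h$ by $\ep\in(0,1)$. The flow
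$f$ is an equilibrium in $N-h$, so $T(N-h)=\pi(d)$. Let $f'$ be an
equilibrium in $N$. If $f'_h=0$, then $f'$ is an equilibrium in $N-h$
and has the same link flows as $f$. This is impossible, because a route
of $S$ through $h$ then takes time $\pi(d)-\ep$. Hence $f'$ uses all of
$\Pi$.

As $\ep\to0$, the link flows $f'_e$ tend to $f_e$. For small $\ep$, the
support of $f'$ is therefore $S$. Moreover, the resistances in Lemma
\ref{L1} can be taken so close to $g'_e(f_e)$ on $H$ that
$\ph_H(b)>\ph_H(c)$ still holds. By Lemma \ref{L2} (a), the current in
$S$ satisfies $I_h<0$. Now Lemma \ref{L1} gives
$T(N)-\pi(d)=-\ep I_h>0$.
\end{prf}

\section{Excluding Braess' Paradox by Design}

Our main result describes the networks in which the paradox can be
excluded by a choice of delay parameters that tolerates small errors.
It also shows that, in these networks, errors and non-linearities of
any prescribed size can be tolerated.

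\medskip
\noindent{\bf Main Theorem.} {\it For a network $N$ with one origin and
one destination, the following statements are equivalent:
\begin{itemize}
\item[(a)] The Braess-proof vectors form a set of positive Lebesgue
measure.
\item[(b)] For every $K\ge1$ there is a positive vector $\be$ such
that, for every $Q>0$ and all travel time functions that are $K$-close
to $\be$, no deterioration lowers $T(N)$.
\item[(c)] $N$ contains no roundabout.
\item[(d)] No two routes visit two nodes in opposite orders.
\item[(e)] The union of all routes is acyclic.
\end{itemize}}

The next theorems describe the Braess-proof vectors themselves, how to
find them and how large their spread must be. All proofs are deferred
to Section \ref{Proof}. We begin with the analogue of the condition
$\B_1\le0$ for an arbitrary topology.

\begin{thm}\label{T1}
A positive vector $\be$ is Braess-proof if and only if $\B(H;b,c)\le0$
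for every acyclic subnetwork $H$ and every bridge of $H$ from $b$ to
$c$. In this case, no deterioration of the linear functions
$\al_e+\be_ef$ lowers $T(N)$, for any $\al_e\ge0$ and $Q>0$.
\end{thm}

\begin{thm}\label{T2}
Let $N$ be acyclic, with every link on a route, and let $K\ge1$. Denote
by $\nu(v)$ the number of paths from $a$ to $v$, and by $\ell(v)$ the
largest number of links in such a path. Put $\nu=\nu(d)$, $L=\ell(d)$,
$M=2(2K)^L\nu^2$ and
\begin{equation}\label{design}
\be_e=\frac{\nu(v)}{\nu(u)}\,M^{\ell(v)}\qquad\mbox{for each link }
e=(u,v).
\end{equation}
Then, for every $Q>0$ and all travel time functions that are $K$-close
to $\be$, no deterioration lowers $T(N)$. The spread of $\be$ is at
most $M^L\le(8K)^{n^2}$.
\end{thm}

In this design, the roads become narrower towards the destination. If
$K$ and $L$ are fixed, then the spread is polynomial in $n$, because
$\nu\le n^L$. In general it is very large, and the next theorem shows
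that no design can avoid this, even in sparse networks.

\begin{thm}\label{T3}
For every $k\ge1$ there is an acyclic network with $n=12k+3$ nodes and
fewer than $9n$ links in which every Braess-proof vector has spread at
least $(4/3)^{k(k-3)/2}$.
\end{thm}

Thus, the least spread of a Braess-proof vector is $2^{\Theta(n^2)}$ in
the worst acyclic network with $n$ nodes.

Condition (e) is not obviously easy to check, since it is NP-hard to
decide whether a given link of a directed network lies on a route
\cite{For}. Nevertheless, the following holds.

\begin{thm}\label{T4}
There is a polynomial-time algorithm that decides whether a network
satisfies the conditions of the Main Theorem and, if it does, computes
a Braess-proof vector.
\end{thm}

Finally, roundabouts obstruct only exact immunity. The paradox can be
made arbitrarily weak in any topology, both for linear functions and
for BPR functions.

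\begin{thm}\label{T5}
Let $N$ be any network with $t_e(f)=\al_e+(f/\kappa_e)^p$, where
$p\ge1$. Suppose that the capacities $\kappa_e>0$ of any two links
differ by a factor of at least $C>1$. If $N'$ is obtained from $N$ by
deleting links and still has a route, then, for all $\al_e\ge0$ and
$Q>0$,
$$
T(N)\le\left(\frac{C}{C-1}\right)^{p+1}T(N').
$$
\end{thm}

\section{One-Way/Two-Way Networks and BPR Functions}

Let us first consider acyclic networks, such as a grid of one-way
streets directed towards the destination. In these networks the paradox
can be removed purely by widening roads.

\begin{cor}\label{C1}
Let $N$ be acyclic, and let $\be^0$ be any positive vector. Then there
is a Braess-proof vector $\be$ with $\be_e\le\be^0_e$ for all $e$.
\end{cor}

\begin{prf}
A Braess-proof vector exists by the Main Theorem. Multiplying all
travel times by a positive constant does not change the equilibria, so
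every positive multiple of this vector is Braess-proof.
\end{prf}

The effect of a roundabout follows from Theorem \ref{T1} alone.

\begin{cor}\label{C2}
Suppose that $N$ contains a roundabout and that $\be$ is Braess-proof.
Then $u_1=u_2$, $v_1=v_2$ and
\begin{equation}\label{balance}
\be(A[x,u_1])\,\be(B[v_1,y])=\be(A[u_1,y])\,\be(B[x,v_1]).
\end{equation}
\end{cor}

\begin{prf}
The potential $\ph$ of $A\cup B$ strictly increases along $A$ and along
$B$. Applying Theorem \ref{T1} to the two bridges, we obtain
$$
\ph(u_1)\le\ph(u_2)\le\ph(v_1)\le\ph(v_2)\le\ph(u_1).
$$
All these values are equal, so $u_1=u_2$ and $v_1=v_2$. The equality
$\ph(u_1)=\ph(v_1)$ means that
$\be(A[x,u_1])/\be(A[x,y])=\be(B[x,v_1])/\be(B[x,y])$, which is
(\ref{balance}).
\end{prf}

Thus, a network containing a roundabout with $u_1\ne u_2$ or
$v_1\ne v_2$ has no Braess-proof vector at all. The exceptional case
does occur: by Theorem \ref{T1}, the four-node network with both links
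$(b,c)$ and $(c,b)$ is Braess-proof exactly when $\B_1=0$. This is why
statement (a) of the Main Theorem asks for positive measure.

A {\em two-way network} is obtained from an undirected graph, in which
every edge lies on a path between $a$ and $d$, by replacing each edge
with two opposite links. The two links may have different parameters.
Here the freedom to choose delay parameters is of almost no help.

\begin{cor}\label{C3}
If a two-way network is not series-parallel, then its Braess-proof
vectors form a set of measure zero.
\end{cor}

\begin{prf}
Such a network contains a subdivision of the undirected four-node
network, joined to $a$ and $d$ by disjoint, possibly trivial, paths
\cite{Duf,Mil}. The middle path of this subdivision can be travelled in
both directions, which gives a roundabout. The Main Theorem now
applies.
\end{prf}

Next, consider BPR functions with external flows $\tilde f_e\ge0$:
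$$
t_e(f)=\al_e+\ga_e(f+\tilde f_e)^p,\qquad \ga_e>0,\quad p>1.
$$
Let $W$ be Braess' four-node network together with a fifth node $z$ and
the links $(a,z)$ and $(z,c)$. Part (b) below shows that the
restriction (\ref{close}) on slopes cannot simply be dropped.

\begin{cor}\label{C4}
Fix $p>1$.
\begin{itemize}
\item[(a)] If $N$ is acyclic and $0<q_0\le q_1$, then there are
$\ga_e>0$ such that no deterioration lowers $T(N)$, for any
$\al_e\ge0$, any $Q\le q_1$ and any $\tilde f_e\in[q_0,q_1]$.
\item[(b)] In the acyclic network $W$ without external flows, every
choice of $\ga_e>0$ admits Braess' paradox for some $\al_e$ and $Q$.
\end{itemize}
\end{cor}

\begin{prf}
(a) Take $\be$ from statement (b) of the Main Theorem with
$K=(2q_1/q_0)^{p-1}$, and put $\ga_e=\be_e/(pq_0^{p-1})$. Then
(\ref{close}) holds.

(b) Let $H=W-(b,c)$. Send one unit of flow along each of $a-b-d$ and
$a-c-d$, and $\ep$ units along $a-z-c-d$. Use the resistances
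$p\ga_ef_e^{p-1}$. As $\ep\to0$, the resistance of the path $a-z-c$
tends to zero, while that of $(c,d)$ does not. Hence
$\ph_H(c)/\ph_H(d)\to0$. The ratio $\ph_H(b)/\ph_H(d)$ is a positive
constant, so Lemma \ref{L4} applies for small $\ep$.
\end{prf}

The network $W$ also provides a numerical example, which shows that it
is not enough to check the copies of Braess' network one at a time. Let
$Q=16$ and
$$
t_{ab}=4f,\quad t_{bd}=50+6f,\quad t_{bc}=t_{cd}=2f,\quad
t_{ac}=80+2f,\quad t_{az}=t_{zc}=40+f.
$$
There are two generalised Braess networks in $W$, one using the link
$(a,c)$ and the other using the path $a-z-c$. Both have
$\B_1=4\cdot2-6\cdot2<0$, so neither admits the paradox on its own.

In $W-(b,c)$, the routes $a-b-d$, $a-c-d$ and $a-z-c-d$ carry $6$, $5$
and $5$ units at equilibrium. In $W$, each of them carries one unit and
$a-b-c-d$ carries $13$ units. The travel times are
$$
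T(W-(b,c))=110\qquad\mbox{and}\qquad T(W)=112.
$$
Theorem \ref{T1} explains this. Taken together, the link $(a,c)$ and
the path $a-z-c$ have resistance $1$, and $4\cdot2-6\cdot1>0$. The same
theorem shows that widening $(a,b)$ until $\be_{ab}\le3$ removes the
paradox for all free flow travel times and all total flows.

\section{Proof of the Theorems}\label{Proof}

We prove Theorems \ref{T1} and \ref{T2} first, then the Main Theorem,
and finally Theorems \ref{T3}--\ref{T5}.

\subsection*{Proof of Theorem \ref{T1}}

Suppose that $\B(H;b,c)>0$ for some $H$ and some bridge. Send one unit
of flow along each route of $H$. Lemma \ref{L4} with $p=1$ shows that
$\be$ is not Braess-proof.

Suppose that all Braess numbers are non-positive. By Lemma \ref{L2},
the current for the resistances $\be$ is non-negative in every acyclic
subnetwork. By Lemma \ref{L3} with $K=1$, no deterioration lowers
$T(N)$. In particular, $\be$ is Braess-proof.

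\subsection*{Proof of Theorem \ref{T2}}

Let $H$ be an acyclic subnetwork and $\rho_e\in[\be_e,K\be_e]$. By
Lemma \ref{L3}, it suffices to show that the current in $H$ is
non-negative. Consider the traffic equilibrium $f$ in $H$ with total
flow $1$ and link times $\rho_ef_e$, and let $\pi$ be as in
(\ref{tight}). We will show that $f_e>0$ for every $e\in H$. Then
$\rho_ef_e=\pi(v)-\pi(u)$ on every link $e=(u,v)$ of $H$, so $f$ is the
current.

For every link $e=(u,v)$ we have $1\le\nu(v)/\nu(u)\le\nu$ and
$f_e\le1$. Hence its travel time is at most $K\nu M^{\ell(v)}$. Since
$\ell$ strictly increases along a path and $M\ge2$, every node $u$ of
$H$ satisfies
\begin{equation}\label{upper}
\pi(u)\le2K\nu M^{\ell(u)}.
\end{equation}

Let $F(v)$ be the flow through a node $v$ of $H$. If $v\ne a$, then
$\nu(v)$ is the sum of $\nu(u)$ over all links $(u,v)$ of $N$, so the
sum of $1/\be_e$ over these links is $M^{-\ell(v)}$. By (\ref{tight}),
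$f_e\le\pi(v)/\be_e$ for every link of $H$ entering $v$. Therefore,
\begin{equation}\label{lower}
\pi(v)\ge F(v)M^{\ell(v)}.
\end{equation}

We prove by induction, in reverse topological order, that every node
$u$ of $H$ satisfies
\begin{equation}\label{through}
F(u)\ge(2K)^{\ell(u)-L}\,\frac{\nu(u)}{\nu}.
\end{equation}
For $u=d$, both sides equal $1$. Let $u\ne d$, and let $e=(u,v)$ be any
link of $H$ leaving $u$; there is at least one. Since $\ell(v)\ge1$,
the induction hypothesis and (\ref{lower}) give
$$
\pi(v)\ge(2K)^{1-L}\nu^{-1}M^{\ell(v)}=4K\nu M^{\ell(v)-1}\ge2\pi(u),
$$
where the last step uses (\ref{upper}) and $\ell(u)\le\ell(v)-1$. Now
(\ref{tight}), (\ref{lower}) and the induction hypothesis yield
$$
f_e\ge\frac{\pi(v)-\pi(u)}{\rho_e}\ge\frac{\pi(v)}{2K\be_e}
\ge\frac{F(v)\,\nu(u)}{2K\,\nu(v)}
\ge(2K)^{\ell(u)-L}\,\frac{\nu(u)}{\nu}.
$$
As $F(u)\ge f_e$, this proves (\ref{through}). It also shows that
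$f_e>0$ for every link of $H$, as required.

Finally, $M\le\be_e\le\nu M^L$, so the spread is at most
$\nu M^{L-1}\le M^L$. A route in an acyclic network is determined by
its set of interior nodes. Hence $\nu\le2^{n-2}$, and $L\le n-1$ gives
$M\le(8K)^n$ and $M^L\le(8K)^{n^2}$.

\subsection*{Proof of the Main Theorem}

\step{(e) implies (b):} Apply Theorem \ref{T2} to the union of all
routes. The other links play no part in any equilibrium, so their
parameters may be arbitrary.

\step{(b) implies (a):} Take $K=2$. Every vector in the box
$\prod_e[\be_e,2\be_e]$ is Braess-proof.

\step{(a) implies (c):} If $N$ contains a roundabout, then by Corollary
\ref{C2} either there is no Braess-proof vector, or all of them satisfy
(\ref{balance}). The four paths in (\ref{balance}) have non-empty and
pairwise disjoint sets of links. Thus, (\ref{balance}) is a non-trivial
polynomial equation, and its solutions form a set of measure zero.

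\step{(c) implies (d):} Suppose that routes $P$ and $P'$ visit two
nodes in opposite orders. We construct a roundabout. Write $u<v$ if $u$
precedes $v$ on $P'$. List the common nodes of the two routes in the
order in which $P$ visits them. The list starts with $a$, ends with $d$
and is not increasing. Choose four of its terms as follows:
\begin{itemize}
\item $u_2$ is the first term that is immediately followed by a smaller
one;
\item $y$ is the first term after $u_2$ that is greater than $u_2$;
\item $v_1$ is the smallest term listed between $u_2$ and $y$;
\item $x$ is the last term before $u_2$ that is smaller than $v_1$.
\end{itemize}
These terms exist because $a$ is the smallest node of $P'$ and $d$ is
the greatest. We have $x<v_1<u_2<y$, whereas $P$ visits these nodes in
the order $x,u_2,v_1,y$. The list is increasing up to $u_2$, so the
choices above ensure that
\begin{equation}\label{between}
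\mbox{every interior node of $P[x,y]$ that lies on $P'$ belongs to }
P'[v_1,u_2].
\end{equation}
Define
$$
A=P'[a,x]\cup P[x,u_2]\cup P'[u_2,d],\qquad
B=P'[a,v_1]\cup P[v_1,y]\cup P'[y,d].
$$
The paths $P[x,u_2]$ and $P[v_1,y]$ are disjoint. By (\ref{between}),
the former meets $P'[a,v_1]\cup P'[u_2,d]$ only at $x$ and $u_2$, and
the latter only at $v_1$ and $y$. Hence $A$ and $B$ are routes that
coincide up to $x$ and from $y$ onwards, and are disjoint in between.
The node $u_2$ of $A$ and the node $v_1$ of $B$ lie strictly between
$x$ and $y$.

A path from an interior node of one branch to an interior node of the
other is a bridge of $A\cup B$ as soon as its own interior avoids
$A\cup B$. By (\ref{between}) and the simplicity of $P$, the path
$P[u_2,v_1]$ is such a bridge.

To find the second bridge, let $u_1$ be the first node of $A$ on
$P'[v_1,u_2]$, and let $v_2$ be the last node of $B$ on $P'[v_1,u_1]$.
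Then $u_1$ lies on $P[x,u_2]$ and differs from $x$. Similarly, $v_2$
lies on $P[v_1,y]$ and differs from $y$. Thus, $u_1$ is not after $u_2$
on $A$, and $v_1$ is not after $v_2$ on $B$. The interior of
$P'[v_2,u_1]$ avoids $A\cup B$, so this path is a bridge from $v_2$ to
$u_1$. We have found a roundabout.

\step{(d) implies (e):} Let $H$ be a maximal acyclic subnetwork, and
let $P$ be any route. If $H$ contains a path from $u$ to $v$, where $u$
and $v$ are distinct nodes of $P$, then this path extends to a route.
By (d), $u$ precedes $v$ on $P$. A directed cycle in $H\cup P$ would
contain a link of $P$, and its nodes on $P$ would split it into links
of $P$ and paths in $H$. Each of these pieces moves forward along $P$,
which is impossible. Hence $H\cup P$ is acyclic, and $P\subseteq H$ by
maximality. Thus, $H$ is the union of all routes.

\subsection*{Proof of Theorem \ref{T3}}

The network has the nodes $a,1,2,\dots,12k+1,d$. For each numbered node
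$v$ there are links $(a,v)$ and $(v,d)$, and there is a link $(u,v)$
whenever $0<v-u\le7$. Let $\be$ be Braess-proof, with spread $\sigma$.
In this proof we use the normalised potential
$\psi_H=\ph_H/\ph_H(d)$ for the resistances $\be$, and we scale the
currents accordingly.

Put
$$
y_i=3i+1,\quad r_i=\frac{\be_{ay_i}}{\be_{ay_i}+\be_{y_id}}\quad
(0\le i\le2k),\qquad X_i=\{3i-1,3i\}\quad(1\le i\le2k).
$$
Thus, $r_i$ is the normalised potential of $y_i$ on the route
$a-y_i-d$. Reversing all links, exchanging $a$ with $d$ and replacing
$v$ by $12k+2-v$ maps the network to itself. This operation preserves
the spread and the Braess-proof property, and it replaces $r_{2k}$ by
$1-r_{2k}$. We may therefore assume that $r_{2k}\le1/2$.

The idea is that the numbers $r_i$ confine the potentials of the other
nodes to consecutive intervals. We then exhibit subnetworks that force
the endpoints of these intervals to be exponentially far apart.

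\step{Step 1: The intervals.} Let $H$ be an acyclic subnetwork
containing none of the nodes $y_j$, and let $v\in X_i$ be a node of
$H$. Adding the route $a-y_i-d$ in parallel to $H$ does not change the
normalised potentials, and the link $(v,y_i)$ is a bridge of the
resulting subnetwork. The same is true for the route $a-y_{i-1}-d$ and
the link $(y_{i-1},v)$. By Theorem \ref{T1},
\begin{equation}\label{window}
r_{i-1}\le\psi_H(v)\le r_i.
\end{equation}
In particular, $r_0\le r_1\le\dots\le r_{2k}\le1/2$.

\step{Step 2: A constant ratio.} Let $X_i=\{u,v\}$ with $u<v$. Denote
by $Z$ the larger of the resistances of the paths $a-v$ and $a-u-v$,
and put $Y=\be_{vd}$. In parallel, the two paths have resistance at
most $Z/2$. Apply (\ref{window}) first to the path of resistance $Z$
followed by $(v,d)$, and then to both paths followed by $(v,d)$. This
gives
$$
r_i\ge\frac{Z}{Z+Y}\qquad\mbox{and}\qquad r_{i-1}\le\frac{Z}{Z+2Y}.
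$$
Since $r_i\le1/2$, we have $Z\le Y$, and hence
\begin{equation}\label{gap}
\frac{r_i}{r_{i-1}}\ge\frac{Z+2Y}{Z+Y}\ge\frac32.
\end{equation}

\step{Step 3: An exponential ratio.} All four links from $X_{2i}$ to
$X_{2i+2}$ are present. Choose $w_k\in X_{2k}$. For $i=k-1,\dots,1$,
label the nodes of $X_{2i}$ as $w_i$ and $w'_i$ so that
$$
\be_{w_iw_{i+1}}\ge\be_{w'_iw_{i+1}}.
$$
Fix $1\le j\le k$, and put $\omega=\be_{aw_j}/\be_{w_kd}$. Let $P$ be
the route $a-w_j-w_{j+1}-\dots-w_k-d$. By (\ref{window}),
$\psi_P(w_k)\le1/2$, so the current along $P$ is at least
$1/(2\be_{w_kd})$. Therefore,
\begin{equation}\label{high}
r_{2j}\ge\psi_P(w_j)\ge\omega/2.
\end{equation}

Now let $H$ consist of $P$ and the paths $a-w'_i-w_{i+1}$ for
$j\le i<k$. Let $J_i$ and $J'_i$ be the currents on the unique links of
$H$ leaving $w_i$ and $w'_i$, respectively. For $j\le i<k$,
(\ref{window}) and (\ref{gap}) give
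$$
\psi_H(w'_i)\le r_{2i}\le\tfrac23\,r_{2i+1}\le\tfrac23\,\psi_H(w_{i+1}).
$$
Consequently,
$$
J'_i\ge\frac{\psi_H(w_{i+1})}{3\be_{w'_iw_{i+1}}}
\ge\frac{\psi_H(w_{i+1})}{3\be_{w_iw_{i+1}}}\ge\frac{J_i}{3},
$$
and so $J_{i+1}=J_i+J'_i\ge\frac43J_i$. Also, $J_k\le1/\be_{w_kd}$, and
the current on $(a,w_j)$ equals $J_j$. Hence
\begin{equation}\label{low}
r_{2j-1}\le\psi_H(w_j)=\be_{aw_j}J_j\le(3/4)^{k-j}\omega.
\end{equation}

Combining (\ref{gap}), (\ref{high}) and (\ref{low}), we obtain
$r_{2j}/r_{2j-2}\ge(4/3)^{k-j-1}$. Since $r_0\ge1/(2\sigma)$ and
$r_{2k}\le1/2$, it follows that
$$
\sigma\ge\frac{r_{2k}}{r_0}\ge\prod_{j=1}^k(4/3)^{k-j-1}
=(4/3)^{k(k-3)/2}.
$$

\subsection*{Proof of Theorem \ref{T4}}

We use the following consequence of \cite[Theorem 1.1]{CWZ}. Given a
directed graph with positive link weights and nodes $a$ and $d$, one
can in polynomial time find a simple path from $a$ to $d$ that is not a
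shortest path, or establish that none exists.

Start with any route, regarded as an acyclic subnetwork $H$. Number the
nodes of $H$ consecutively in topological order. Give each link of $H$
a weight equal to the difference between the numbers of its ends, and
give every other link of $N$ the weight $n$. All routes in $H$ have the
same weight, which is less than $n$, and all other routes have weight
at least $n$. Thus, the cited algorithm finds a route $P$ not contained
in $H$, if there is one.

If there is none, then (e) holds. If $H\cup P$ has a directed cycle,
then (e) fails. Otherwise, replace $H$ by $H\cup P$ and repeat. Each
round adds a link, so there are at most $n^2$ rounds.

When (e) holds, the final $H$ is the union of all routes. The numbers
$\nu(v)$ and $\ell(v)$ are found in one pass through its topological
order. Formula (\ref{design}) with $K=1$ then gives rational parameters
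with $O(n^2)$ bits each, and the links outside $H$ receive $\be_e=1$.

\subsection*{Proof of Theorem \ref{T5}}

Let $f$ be an equilibrium in $N'$, and put $T'=T(N')$, $s=(T')^{1/p}$
and $\lambda=C/(C-1)$. No used link takes longer than $T'$, so
$f_e\le\kappa_es$ for all $e$. Among the used routes, choose a route
$P$ whose smallest capacity is as large as possible, and let $h$ be its
link of smallest capacity. Every used route contains $h$ or a link of
capacity less than $\kappa_h$. Hence
$$
Q\le f_h+\sum_{e:\,\kappa_e<\kappa_h}\kappa_es
\le f_h+\frac{\kappa_hs}{C-1}.
$$
Put $z=f_h/\kappa_h\le s$. Then $Q/\kappa_h\le z+(\lambda-1)s\le\lambda
s$. The function $(z+(\lambda-1)s)^p-z^p$ is non-decreasing in $z$, and
so
$$
t_h(Q)-t_h(f_h)\le(\lambda^p-1)T'.
$$
The capacities of the other links of $P$, in increasing order, are at
least $C\kappa_h,C^2\kappa_h,\dots$. Therefore,
$$
\sum_{e\in P,\ e\ne h}(t_e(Q)-t_e(f_e))
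\le\lambda^pT'\sum_{i\ge1}C^{-ip}\le\lambda^p(\lambda-1)T'.
$$
At equilibrium in $N$, the route $P$ takes at least $T(N)$, and no link
carries more than $Q$. Since $\sum_{e\in P}t_e(f_e)=T'$, we conclude
that
$$
T(N)\le\sum_{e\in P}t_e(Q)
\le T'+(\lambda^p-1)T'+\lambda^p(\lambda-1)T'=\lambda^{p+1}T'.
$$

\section{Conclusions and Further Research}

The series-parallel condition describes the networks that are safe from
Braess' paradox whatever their parameters. For one origin and one
destination, we have shown that a planner who chooses the delay
parameters needs much less: it is enough that all routes agree on the
order of the nodes. The resulting protection holds for all demands,
free flow travel times and external flows in the linear model. If the
routes do not agree, then almost every choice of delay parameters
admits the paradox, although its size can still be made arbitrarily
small.

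Complete protection can be expensive, since the required spread is
$2^{\Theta(n^2)}$ in the worst case. It would be useful to know the
least spread for layouts of practical interest, such as one-way grids,
and the best bound on the paradox that a moderate spread can achieve.
We have not determined the complexity of testing whether a given vector
is Braess-proof, nor which networks with a roundabout have an exactly
balanced Braess-proof vector. Another direction is to develop a similar
theory for several origins and destinations.

\end{document}
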